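# Compressed solving for parabolic problems and the memory cost of near-best sparse time marching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a time-marching scheme must remember in order to approximate the solution of a linear, coercive parabolic equation almost as well, in $L^2(0,T;H^1_0)$, as the best choice of $s$ out of $N$ trial functions on each of $n$ time steps. For multilevel trial bases with $L^2$-orthogonal levels, we construct a randomized scheme, based on compressed solving (CORSING), that stores $s\,\mathrm{polylog}(Nn)$ numbers. For each problem it reaches this accuracy with high probability, up to a prescribed tolerance. The coefficients need only be bounded and measurable, and the time grid is arbitrary. If matrix entries and scalar time integrals have unit cost, a step takes $s^2\,\mathrm{polylog}(Nn)$ operations at polynomially small tolerance. Conversely, on sufficiently fine time grids, every deterministic one-pass scheme with this accuracy for all loads must store $\Omega(N\log N)$ bits, even for $s=1$. For the one-dimensional heat equation with hierarchical hat functions and polynomially many steps, $O(s\log^5N)$ bits suffice with randomization.

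## 1. Introduction

The CORSING method approximates the solution of a PDE by $s$ out of $N$ trial functions, using only $m\ll N$ random test functions. Brugiapaglia, Nobile, Micheletti and Perotto [4] introduced the restricted inf-sup property (RISP) and the local $a$-coherence. They proved that, under decay conditions on the latter, the error is comparable to the best $s$-term error when $m$ is of order $s^2$, up to logarithms. The theory was carried to several dimensions in [3], and the dependence on $s$ was made linear in [2].

These works treat stationary problems, with a recovery phase that costs at least $N$ operations. They leave open a question behind the comparison with adaptive finite elements in [4]: is there a task for which compressed solving is provably better than every deterministic adaptive method?

We show that time marching with limited memory is such a task. The CORSING tests do not depend on the support of the solution. The same tests can therefore serve at all times, however the support moves, and their values can replace the solution as the state of the scheme.

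**Comparison with other techniques.** An adaptive marching scheme loses information whenever it coarsens, and such losses can destroy convergence [8]. Thresholding after each step was studied in [17]. Optimality results are known for space-time wavelet methods [18] and for adaptive Radau methods [9, 10]. These algorithms revisit the whole time interval, and their memory is not bounded in terms of the sparsity on one step. We are not aware of an earlier near-best $s$-term estimate for parabolic problems with such a memory bound.

Several of our tools are borrowed.

- Adding and subtracting a simple elliptic operator goes back to the Laplace-modified methods of [7].
- Accumulating the discarded part of a vector inside a linear sketch is the idea of FetchSGD [16], whose analysis assumes heavy coordinates along the computed path.
- Our inner iteration is hard thresholding [1] with an enlarged support, as in [14].
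- Large coefficients are located by hashing and bit tests, as in [5, 13].

Deterministic $\ell^2$ instance optimality is known to require of order $N$ linear measurements [6]. Related streaming lower bounds use reductions to linear sketches, which in general need very long streams [12, 15]. Our lower bound allows arbitrary encodings and uses polynomially many updates.

**Main contributions of the paper.** Throughout, the problem is linear and uniformly coercive, and the error is measured in $L^2(0,T;H^1_0)$.

1. For trial bases with $L^2$-orthogonal levels, $s\,\mathrm{polylog}(Nn)$ fixed random tests give a near-best $s$-term approximation with high probability, up to a tolerance (Theorem 4.1). No coherence or regularity assumption is made on the coefficients. With unit-cost entries and time integrals, the work per step is also polylogarithmic in $N$.
2. For time-independent coefficients, the Fourier tests of [4] can be used instead, under a local $a$-coherence bound (Proposition 4.5).
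3. For every time-independent operator and all sufficiently fine uniform grids, a deterministic one-pass scheme with such an error estimate needs $\Omega(N\log N)$ bits (Theorem 5.2). For the one-dimensional heat equation and fixed $s$, this order is sharp, while the randomized scheme needs $O(\log^5N)$ bits (Corollary 5.3).

The main obstacle is feedback. The function to be decoded depends on all earlier decodings, and hence on the tests. Recovery theorems for a fixed signal do not apply to it, and by [6] no $\ell^2$ theorem holds for all signals. We overcome this with a random seminorm that controls the decoder for every input and obeys an exact parabolic energy inequality.

**Outline of the paper.** Section 2 defines the scheme and Section 3 gives its deterministic analysis. Section 4 constructs tests for advection-diffusion-reaction (ADR) equations. Section 5 proves the lower bound, and Section 6 concludes.

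## 2. Compressed time marching

### 2.1. Notation

Let $\mathcal D\subset\mathbb R^d$ be a bounded domain, $H=L^2(\mathcal D)$ and $U=H^1_0(\mathcal D)$. We equip $U$ with an inner product $(\cdot,\cdot)$ whose norm $\|\cdot\|$ is equivalent to the usual one. The Euclidean norm is $|\cdot|$, and $[N]=\{1,\dots,N\}$ with $N\ge2$.

The trial functions $\psi_1,\dots,\psi_N$ span $U^N\subset U$. We identify $x=\sum_jx_j\psi_j$ with its coefficient vector and assume the normalized Riesz bounds
$$c_\psi|x|^2\le\|x\|^2\le|x|^2. \tag{1}$$
The elements with at most $k$ nonzero coefficients form the set $U^N_k$. For an index set $\mathcal T$, the vector $x_{\mathcal T}$ equals $x$ on $\mathcal T$ and vanishes elsewhere.

Fix a grid $0=t_0<\dots<t_n=T$ and a degree $p\ge0$. The letter $I$ denotes a step $(t_{i-1},t_i)$. A subscript $I$ on a seminorm means its $L^2$ norm over $I$; for instance, $\|v\|_I^2=\int_I\|v(t)\|^2dt$. We write $\Pi$ for the $L^2(I)$ projection onto polynomials of degree at most $p$.

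Let $X_k(I)$ consist of the functions $\sum_jx_j(t)\psi_j$ with polynomial coefficients of degree at most $p$, at most $k$ of which are not identically zero. The operator $\mathcal H_k$ keeps $k$ coefficients of largest $L^2(I)$ norm. For $1\le s\le N$, our benchmark is
$$\sigma_s(u):=\min\big\{\|u-z\|_{(0,T)}:\ z|_I\in X_s(I)\text{ for every step }I\big\}.$$
The supports on different steps are unrelated.

### 2.2. The reference problem

Given $u_0\in H$ and $\mathcal F\in L^2(0,T;U^*)$, let $u\in L^2(0,T;U)\cap C([0,T];H)$ be the solution of
$$\tfrac{d}{dt}(u,\varphi)_H+a(t;u,\varphi)=\mathcal F(t;\varphi)\quad\forall\varphi\in U,\qquad u(0)=u_0. \tag{2}$$
The bilinear form is measurable in $t$, may be nonsymmetric, and satisfies, with $\alpha>0$,
$$a(t;v,v)\ge\alpha\|v\|^2,\qquad |a(t;v,\varphi)|\le\beta\|v\|\|\varphi\|. \tag{3}$$

Set $\mu=\beta^2/\alpha$ and $\gamma=\alpha^2/(8\beta^2)$, and define $E(t):U\to U$ by
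$$(E(t)v,\varphi)=(v,\varphi)-\mu^{-1}a(t;v,\varphi).$$
By (3), $\|Ev\|^2\le(1-2\alpha/\mu+\beta^2/\mu^2)\|v\|^2$. Thus
$$\|E(t)\|\le\rho:=(1-8\gamma)^{1/2}<1. \tag{4}$$

Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ depend only on $\alpha,\beta,c_\psi,p$. A constant $\delta\in(0,\gamma/6]$, depending only on $\gamma$ and $c_\psi$, is fixed in Lemma 3.3. We put $k=\lceil s(1+\delta^{-2})\rceil$.

### 2.3. Main hypotheses

Consider the eigenspaces
$$W_\lambda=\{\varphi\in U:\ (v,\varphi)=\lambda(v,\varphi)_H\ \ \forall v\in U\}.$$
They are finite dimensional and mutually orthogonal. The orthogonal projection $\mathsf P_\lambda$ onto $W_\lambda$ is the same for both inner products, so it is defined on $H$.

**Definition 2.1.** A *test system* consists of functions $\varphi_i\in W_{\lambda_i}$, $i\in[m]$, an integer $m_0\le m$, and a *locator* $\mathcal L$, which maps $m$-vectors of polynomials on $I$ to subsets of $[N]$.

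We write $\Phi v=(\lambda_i(v,\varphi_i)_H)_{i\in[m]}$, which equals $((v,\varphi_i))_i$ for $v\in U$. The first $m_0$ components of $\Phi v$ form $Sv$. The matrix $\mathbf G\in\mathbb R^{m_0\times N}$ has columns $S\psi_j$. When $\mathbf G^\intercal$ is applied to an $m$-vector, it acts on the first $m_0$ components.

**Definition 2.2.** A *gauge* is a seminorm of the form
$$|||v|||^2=\sum_\lambda|\mathsf P_\lambda v|_\lambda^2,$$
where the sum is finite and $|\cdot|_\lambda$ is any seminorm on $W_\lambda$. Its *energy* is the convex function
$$\mathcal E(v)=\sum_\lambda(\mu\lambda)^{-1}|\mathsf P_\lambda v|_\lambda^2.$$

The gauge appears only in the analysis. We require one with the following three properties.

**Hypothesis 1 (Restricted stability).** For all $v\in U$, $|Sv|\le|||v|||$. Moreover,
$$(1-\delta)\|v\|^2\le|Sv|^2\le|||v|||^2\le2\|v\|^2\qquad\forall v\in U^N_{3k}.$$

The leftmost inequality is the RISP of [4] for the form $(\cdot,\cdot)$.

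**Hypothesis 2 (Restricted contraction).** For every step $I$ and every $v\in X_{3k}(I)$,
$$|||Ev|||_I\le(\rho+\delta)\|v\|_I.$$

**Hypothesis 3 (Location).** Let $g\in L^2(I;U)$, and let $\xi$ be an $m$-vector of polynomials of degree at most $p$. If $\mathcal Z\subset[N]$ has at most $s$ elements and is disjoint from $\mathcal L(\Pi\Phi g+\xi)$, then
$$|(\mathbf G^\intercal\Pi Sg)_{\mathcal Z}|_I\le\delta|||g|||_I+|\xi|_I.$$

Hypothesis 3 is trivial if the locator always returns $[N]$. A better locator serves only to reduce the work.

### 2.4. The marching procedure

Given a sparse function $x$ on $I$, consider the auxiliary equation
$$\tfrac{d}{dt}(w,\varphi)_H+\mu(w-x,\varphi)+a(t;x,\varphi)=\mathcal F(t;\varphi)\qquad\forall\varphi\in U. \tag{5}$$
The true operator acts on $x$, while the remainder $w-x$ is damped by the reference operator. We never compute $w$. Since the tests are eigenfunctions, $\mathbf y=\Phi w$ obeys $m$ uncoupled scalar equations:
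$$\lambda_i^{-1}y_i'+\mu y_i=\mu(x,\varphi_i)-a(t;x,\varphi_i)+\mathcal F(t;\varphi_i). \tag{6}$$

For a tolerance $\zeta\in(0,1/2)$, define
$$\theta=1-\gamma c_\psi,\qquad K=\Big\lceil\frac{2\log(1/\zeta)}{\gamma c_\psi}\Big\rceil,\qquad \omega_r=\frac{\theta^{K-r}}{1+\theta+\dots+\theta^K}\quad(0\le r\le K).$$

**Algorithm 2.1.** Set $\mathbf y\leftarrow\Phi u_0$. On each step $I$, in order, proceed as follows.

1. **Inner iteration.** Set $x^0=0$. For $r=0,\dots,K$:
   - solve (6) with $x=x^r$ and initial value $\mathbf y$, obtaining $\mathbf y^r$;
   - set $\mathbf g^r=\Pi\mathbf y^r-\Phi x^r$ and $\mathcal J=\mathcal L(\mathbf g^r)\cup\operatorname{supp}x^r$;
   - set $x^{r+1}=\mathcal H_k\big(x^r+\tfrac12(\mathbf G^\intercal\mathbf g^r)_{\mathcal J}\big)$.
2. **Output.** Return $\widehat u|_I=\mathcal H_sx^K$.
3. **Update.** Replace $\mathbf y$ by the value of $\sum_r\omega_r\mathbf y^r$ at the right end of $I$.

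Apart from the fixed tests, only $\mathbf y\in\mathbb R^m$ passes to the next step.

To account for rounding and quadrature, we allow an absolute error $\eta\ge0$ in each component of the initial vector, of each updated vector, and of each polynomial $\Pi\mathbf y^r$ (uniformly on $I$).

## 3. Theoretical analysis

### 3.1. Preliminary results

The first lemma holds for every gauge, with constant exactly one.

**Lemma 3.1.** *Let $w$ solve (5) on $I=(t_-,t_+)$, and let $e=w-u$. Then*
$$\mathcal E(e(t_+))+|||e|||_I^2\le\mathcal E(e(t_-))+|||E(x-u)|||_I^2.$$

*Proof.* Put $g=E(x-u)$. Subtracting (2) from (5) and testing in $W_\lambda$ gives
$$(\mu\lambda)^{-1}(\mathsf P_\lambda e)'+\mathsf P_\lambda e=\mathsf P_\lambda g.$$
Let $f$ solve $(\mu\lambda)^{-1}f'+f=|\mathsf P_\lambda g|_\lambda$ with $f(t_-)=|\mathsf P_\lambda e(t_-)|_\lambda$. Duhamel's formula has a positive scalar kernel, so the triangle inequality gives $|\mathsf P_\lambda e|_\lambda\le f$. Moreover,
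$$(\mu\lambda)^{-1}(f^2)'+f^2=2f|\mathsf P_\lambda g|_\lambda-f^2\le|\mathsf P_\lambda g|_\lambda^2.$$
Integrate over $I$ and sum over $\lambda$. □

**Lemma 3.2.** *Let $v\in X_N(I)$ and $z\in X_s(I)$. If $\mathcal T$ contains the supports of $\mathcal H_kv$ and $z$, then*
$$|\mathcal H_kv-z|_I\le(1+\delta)|(v-z)_{\mathcal T}|_I.$$

*Proof.* We may assume that $v$ has more than $k$ nonzero coefficients. Let $\mathcal K=\operatorname{supp}\mathcal H_kv$ and $\mathcal Z=\operatorname{supp}z\setminus\mathcal K$. Then
$$\mathcal H_kv-z=(v-z)_{\mathcal K\cup\mathcal Z}-v_{\mathcal Z}.$$
At least $k-s$ indices of $\mathcal K$ lie outside $\operatorname{supp}z$. At each of them $v$ equals $v-z$, and its norm dominates that of every coefficient of $v_{\mathcal Z}$. Hence
$$|v_{\mathcal Z}|_I^2\le\frac{s}{k-s}|(v-z)_{\mathcal T}|_I^2\le\delta^2|(v-z)_{\mathcal T}|_I^2.\qquad\square$$

### 3.2. Recovery error analysis

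We first examine one inner iteration. The function $w$ below is arbitrary and may depend on the tests.

**Lemma 3.3.** *Assume Hypotheses 1 and 3, with $\delta$ small enough in terms of $\gamma$ and $c_\psi$. Let $x\in X_k(I)$, $z\in X_s(I)$ and $w\in L^2(I;U)$. Let $x^+$ be the iterate obtained from $x$ with $\mathbf g=\Pi\Phi(w-x)+\xi$. Then*
$$2|x^+-z|_I^2\le2|x-z|_I^2-(1-\gamma)\|x-z\|_I^2+(1+\tfrac\gamma2)|||w-z|||_I^2+C|\xi|_I^2.$$

*Proof.* We drop the subscript $I$. Write $D=\|x-z\|$, $W=|||w-z|||$ and $\mathbf c=\mathbf G^\intercal\Pi S(w-x)$.

Let $\mathcal T$ be the union of the supports of $x$, $x^+$ and $z$. It has at most $3k$ elements. By (1) and Hypothesis 1, the corresponding columns of $\mathbf G$ form a matrix of norm at most $\sqrt2$.

Put $B=|x-z+\frac12\mathbf c_{\mathcal T}|$. Since $x-z$ is a polynomial, with $\langle\cdot,\cdot\rangle$ the inner product of $L^2(I;\mathbb R^{m_0})$ we have
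$$
\begin{aligned}
2B^2&\le2|x-z|^2+2\langle S(x-z),S(w-x)\rangle+|S(w-x)|^2\\
&=2|x-z|^2-|S(x-z)|^2+|S(w-z)|^2\\
&\le2|x-z|^2-(1-\delta)D^2+W^2.
\end{aligned} \tag{7}
$$

The set $\mathcal Z=\mathcal T\setminus\mathcal J$ is contained in $\operatorname{supp}z$ and is missed by the locator. Hypotheses 3 and 1 give
$$|\mathbf c_{\mathcal Z}|\le\delta(W+\sqrt2D)+|\xi|.$$
The vector $v$ that is thresholded satisfies
$$(v-z)_{\mathcal T}=x-z+\tfrac12\mathbf c_{\mathcal T}-\tfrac12\mathbf c_{\mathcal Z}+\tfrac12(\mathbf G^\intercal\xi)_{\mathcal T\cap\mathcal J}.$$
Therefore, by Lemma 3.2,
$$|x^+-z|\le(1+\delta)\big(B+\delta(W+D)+2|\xi|\big).$$

Now square, using $(a_1+a_2)^2\le(1+\delta)a_1^2+2a_2^2/\delta$ and $B^2\le D^2/c_\psi+W^2$. This yields
$$|x^+-z|^2\le B^2+C'\delta(D^2+W^2)+C'\delta^{-1}|\xi|^2,$$
where $C'$ depends only on $c_\psi$. Insert (7) and fix $\delta\le\gamma/6$ with $(2C'+1)\delta\le\gamma/2$. □

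**Theorem 3.4 (Deterministic error estimate).** *Assume Hypotheses 1–3, and let $z$ attain $\sigma_s(u)$. For an interval $I$, put*
$$\mathcal R_I^2=\|u-z\|_I^2+|||u-z|||_I^2+|||E(u-z)|||_I^2.$$
*Then Algorithm 2.1 satisfies*
$$\|u-\widehat u\|_{(0,T)}\le C\big(\mathcal R_{(0,T)}+\zeta\|u\|_{(0,T)}+n\eta\sqrt{mT}\big).$$

*Proof.* We attach functions to the computed iterates. Start with $w^-=u_0$. On a step $I=(t_-,t_+)$, let $w^r$ solve (5) with $x=x^r$ and $w^r(t_-)=w^-$. The next step starts from $w^+=\sum_r\omega_rw^r(t_+)$.

Equation (6) does not amplify errors in its initial value, and neither does averaging. So at the start of any step, each stored component differs from that of $\Phi w^-$ by at most $n\eta$. Consequently
$$\mathbf g^r=\Pi\Phi(w^r-x^r)+\xi^r,\qquad|\xi^r|_I\le2n\eta\sqrt{m|I|}.$$

Fix $I$ and abbreviate
$$e^r=w^r-u,\qquad D_r=\|x^r-z\|_I,\qquad\Delta_r=|x^r-z|_I^2,\qquad\Theta_I=\mathcal R_I^2+n^2\eta^2m|I|.$$
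Also write $\mathcal E^\pm=\mathcal E(w^\pm-u(t_\pm))$ and $\mathcal E^r=\mathcal E(e^r(t_+))$.

By Hypothesis 2, $|||E(x^r-u)|||_I\le(\rho+\delta)D_r+\mathcal R_I$. Since $(\rho+\delta)^2\le1-\frac{15}2\gamma$, Lemma 3.1 and Young's inequality give
$$\mathcal E^r-\mathcal E^-+|||e^r|||_I^2\le(1-7\gamma)D_r^2+C\Theta_I. \tag{8}$$
Since $|||w^r-z|||_I\le|||e^r|||_I+\mathcal R_I$, Lemma 3.3 gives
$$(1-\gamma)D_r^2\le2(\Delta_r-\Delta_{r+1})+(1+\gamma)|||e^r|||_I^2+C\Theta_I. \tag{9}$$
Add $1+\gamma$ times (8) to (9). The gauge of $e^r$ cancels, and we obtain
$$(1+\gamma)(\mathcal E^r-\mathcal E^-)+5\gamma D_r^2\le2(\Delta_r-\Delta_{r+1})+C\Theta_I. \tag{10}$$

We average (10) with the weights $\omega_r$. By convexity, $\mathcal E^+\le\sum_r\omega_r\mathcal E^r$. Also $\omega_0\le\zeta^2$, $\omega_r-\omega_{r-1}=\gamma c_\psi\omega_r$ and $c_\psi\Delta_r\le D_r^2$. Summation by parts therefore gives
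$$\sum_r\omega_r(\Delta_r-\Delta_{r+1})\le\frac{\zeta^2}{c_\psi}\|z\|_I^2+\gamma\sum_r\omega_rD_r^2.$$
It follows that
$$(1+\gamma)(\mathcal E^+-\mathcal E^-)+3\gamma\sum_r\omega_rD_r^2\le C\big(\Theta_I+\zeta^2\|z\|_I^2\big).$$

Sum over the steps. The energies telescope, the first is zero, and the last is nonnegative. As $\omega_K\ge\gamma c_\psi$ and $\|z\|_{(0,T)}\le2\|u\|_{(0,T)}$, we get
$$\sum_I\|x^K-z\|_I^2\lesssim\mathcal R_{(0,T)}^2+\zeta^2\|u\|_{(0,T)}^2+n^2\eta^2mT.$$
Finally, $|\mathcal H_sx^K-z|_I\le2|x^K-z|_I$. The claim follows from (1) and the triangle inequality. □

## 4. Application to advection-diffusion-reaction equations

The model form is
$$a(t;v,\varphi)=\int_{\mathcal D}\mathsf D\nabla v\cdot\nabla\varphi+(\mathsf b\cdot\nabla v)\varphi+\mathsf c\,v\varphi,$$
with coefficients in $L^\infty((0,T)\times\mathcal D)$ such that (3) holds.

### 4.1. Bounded measurable coefficients

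In this subsection we use no property of the form other than (3).

**Hypothesis 4 (Orthogonal levels).** The space $H$ is the orthogonal sum of finite dimensional spaces $V_\ell\subset U$, $\ell\ge0$. If $v_\ell$ are the components of $v\in U$, then $\sum_\ell4^\ell\|v_\ell\|_H^2$ is equivalent to $\|v\|^2_{H^1}$. The set $[N]$ is partitioned into $\Lambda_0,\dots,\Lambda_{L-1}$, with $L\le C_L\log N$, and $\{\psi_j\}_{j\in\Lambda_\ell}$ is a basis of $V_\ell$.

We take this sum as the definition of $\|v\|^2$, so that $V_\ell=W_{4^\ell}$. Examples are sines grouped in dyadic bands, $H^1_0$-stable orthonormal wavelets, and piecewise linear prewavelets on polyhedral domains [19]. Constants may now depend on $C_L$.

**Theorem 4.1 (Main result).** *Assume (1), (3) and Hypothesis 4. Take any grid with $n$ steps and any $\varepsilon\in(0,1/2)$. There is a random test system, whose law depends on the equation only through $\alpha$ and $\beta$, with*
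$$m\le C\big(s\log N+\log(n/\varepsilon)\big)\log^9N,$$
*such that for each fixed $(a,\mathcal F,u_0)$, with probability at least $1-\varepsilon$,*
$$\|u-\widehat u\|_{(0,T)}\le C\big(\sigma_s(u)+\zeta\|u\|_{(0,T)}+n\eta\sqrt{mT}\big). \tag{11}$$
*The algorithm stores $O(m)$ numbers, including the random seed. A step requires $O(m\log(1/\zeta))$ scalar problems (6) and $m^2\,\mathrm{polylog}(Nm)\log(1/\zeta)$ further operations. Here the entries $(\psi_j,\varphi_i)$ and $a(\cdot;\psi_j,\varphi_i)$ are supplied on demand at unit cost.*

**Construction of the tests.** Write the indices in $[N]$ with $b=\lceil\log_2N\rceil+1$ binary digits. A *mask* is one of the $2b$ sets of indices having a given digit in a given position. Let
$$P=\lceil C_1(s\log N+\log(n/\varepsilon))\rceil.$$
Let $\Gamma$ and $Q$ be the least powers of two with $\Gamma\ge C_2b^3$ and $Q\ge P\Gamma$. The constants $C_1,C_2$ are large and are fixed below. On each level $\ell<L$ we use two families of tests.

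- *Dense tests.* Fix an orthonormal basis $\{\chi_j\}_{j\in\Lambda_\ell}$ of $V_\ell$, and take $Q$ functions $Q^{-1/2}\sum_j\pm\chi_j$ with random signs. These tests define $S$.
- *Location tests.* For each power of two $q\le s$ and each $r\in[Q/q]$, take random maps $h_{q,r}:[N]\to[q\Gamma]$ and $\varsigma_{q,r}:[N]\to\{\pm1\}$. For each bucket $\kappa\in[q\Gamma]$ and each mask $\mathcal M$, use
$$\sum_{j\in\Lambda_\ell\cap\mathcal M,\ h_{q,r}(j)=\kappa}\varsigma_{q,r}(j)\psi_j.$$

All signs and hash values are uniform, and together they are $4Q$-wise independent. The number of tests is $m\le L(Q+2b^2Q\Gamma)\lesssim P\log^9N$.

For each $(\ell,q,r,\kappa)$, the locator forms an integer digit by digit. In each position it selects the digit whose mask has the reading of larger $L^2(I)$ norm. It returns all such integers that lie in $[N]$, of which there are at most $m$.

**Construction of the gauge.** Let $v\in V_\ell$, and let $J\subset\Lambda_\ell$ have cardinality $q\le s$, a power of two. Define
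$$X_{J,\mathcal M}(v)=\frac{\sqrt q}{Q}\sum_{r}\ \sum_{\kappa\in h_{q,r}(J)}\Big|\sum_{\substack{j\in(\Lambda_\ell\cap\mathcal M)\setminus J\\h_{q,r}(j)=\kappa}}\varsigma_{q,r}(j)(v,\psi_j)\Big|.$$
This measures how much the other indices disturb the buckets occupied by $J$. Put
$$X_\ell(v)=\max_J\sum_{\mathcal M}X_{J,\mathcal M}(v),\qquad Y_\ell(v)=\max_{\mathcal Z\subset\Lambda_\ell,\ \#\mathcal Z\le s}\big|\big(S\psi_j\cdot Sv-(\psi_j,v)\big)_{j\in\mathcal Z}\big|.$$
Both are seminorms. The gauge is given on $V_\ell$, $\ell<L$, by
$$|v|_{4^\ell}^2=|Sv|^2+\delta^{-2}\big(2Y_\ell(v)^2+16(p+1)^2b\,X_\ell(v)^2\big). \tag{12}$$

**Lemma 4.2.** *With probability at least $1-e^{-P}$, Hypothesis 3 holds for all $I$, $g$ and $\xi$ simultaneously.*

*Proof.* Let $J\subset[N]$ have cardinality $q\le s$, a power of two. Call $(r,j)\in[Q/q]\times J$ *isolated* if no other element of $J$ lies in the bucket $h_{q,r}(j)$.

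If fewer than $Q/2$ pairs are isolated, at least $Q/4$ pairs collide with a smaller element of $J$. The $Q$ hash values involved are independent, so this has probability at most $2^Q\Gamma^{-Q/4}\le2^{-Q}$. There are at most $sN^s\le e^P$ sets $J$. Outside an event of probability at most $e^{-P}$, every $J$ therefore has at least $Q/2$ isolated pairs. The rest of the proof is deterministic.

Fix $\ell$ and let $g_\ell$ be the component of $g$ in $V_\ell$. Let $\vartheta_1\ge\vartheta_2\ge\dots$ be the norms $|\Pi(g,\psi_j)|_I$ for the indices $j\in\Lambda_\ell$ missed by the locator, padded with zeros. For a power of two $q\le s$ with $\vartheta_q>0$, let $J$ contain the first $q$ of these indices.

If $(r,j)$ is isolated, the reading of mask $\mathcal M$ in its bucket is
$$\pm\mathbf 1_{\mathcal M}(j)\,\Pi(g,\psi_j)+\text{disturbance}.$$
The disturbance is $\Pi$ applied to an inner sum of $X_{J,\mathcal M}(g_\ell)$, plus a component of $\xi$. The norms of the $2b$ disturbances add up to at least $\vartheta_q$, because otherwise every digit of $j$ would be read correctly.

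Expansion in Legendre polynomials gives $|\Pi f|_I\le(p+1)|I|^{-1/2}\|f\|_{L^1(I)}$. Sum over the isolated pairs and apply the Cauchy–Schwarz inequality:
$$\frac Q2\vartheta_q\le(p+1)\frac Q{\sqrt q}|X_\ell(g_\ell)|_I+\sqrt{2bQ}\,|\xi_{\ell,q}|_I.$$
Here $\xi_{\ell,q}$ collects the components belonging to the location tests with parameters $\ell,q$. Since $Q\ge16bs$,
$$\sum_{i\le s}\vartheta_i^2\le\sum_qq\vartheta_q^2\le8(p+1)^2b\,|X_\ell(g_\ell)|_I^2+\sum_q|\xi_{\ell,q}|_I^2.$$

For $j\in\Lambda_\ell$ we have $S\psi_j\cdot Sg=S\psi_j\cdot Sg_\ell$. Hence every set $\mathcal Z$ as in Hypothesis 3 satisfies
$$|(\mathbf G^\intercal\Pi Sg)_{\mathcal Z}|_I\le\Big(\sum_\ell|Y_\ell(g_\ell)|_I^2\Big)^{1/2}+\Big(8(p+1)^2b\sum_\ell|X_\ell(g_\ell)|_I^2\Big)^{1/2}+|\xi|_I.$$
By (12), the right-hand side is at most $\delta|||g|||_I+|\xi|_I$. □

We next use three standard moment bounds, obtained by integrating the tail estimates in [11, Chapters 7 and 9]. Let $\|\cdot\|_{L^R}$ refer to the probability space, with $R$ even. For independent centered variables $Z_i$,
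$$\Big\|\sum Z_i\Big\|_{L^R}\lesssim\Big(R\sum\|Z_i\|_\infty^2\Big)^{1/2},\qquad\Big\|\sum Z_i\Big\|_{L^R}\lesssim\Big(R\sum\mathbb EZ_i^2\Big)^{1/2}+R\max\|Z_i\|_\infty. \tag{13}$$
For a matrix $\Sigma$ of independent signs with $Q\ge R$ rows and a unit vector $v$,
$$\big\|Q^{-1}|\Sigma v|^2-1\big\|_{L^R}\lesssim(R/Q)^{1/2}. \tag{14}$$
Expanding the even powers shows that $R$-wise independence suffices in (13), and $2R$-wise independence in (14).

**Lemma 4.3.** *Let $\delta_1>0$, and let $C_2$ be large enough in terms of $\delta_1,\delta,p$. For each fixed $v\in U$, with orthogonal projection $v^N$ onto $U^N$,*
$$\big\|\,|Sv|^2-\|v^N\|^2\big\|_{L^P}+\big\|\,|||v|||^2-\|v^N\|^2\big\|_{L^P}\le\delta_1\|v\|^2.$$

*Proof.* All squared quantities split over the levels. By the triangle inequality we may take $v\in V_\ell$ with $\ell<L$ and $\|v\|=1$.

By (14), the $L^{2P}$ norm of $|Sv|^2-1$ is $O(\Gamma^{-1/2})$. By polarization, the same holds for $Sv'\cdot Sv-(v',v)$ whenever $v'\in V_\ell$ and $\|v'\|\le1$. Using $\frac12$-nets, $Y_\ell(v)$ is at most twice the largest modulus of at most $(5N)^s\le e^P$ such variables. A maximum over $e^P$ variables increases an $L^{2P}$ bound by at most $e^{1/2}$. Thus
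$$\|Y_\ell(v)\|_{L^{2P}}\lesssim\Gamma^{-1/2}.$$

Now fix $J$ and $\mathcal M$, and condition on the $Q$ values $h_{q,r}(j)$ with $j\in J$. The remaining variables are $3Q$-wise independent. An index outside $J$ falls in $h_{q,r}(J)$ with probability at most $1/\Gamma$. The numbers $c_j=(v,\psi_j)$ satisfy $\sum c_j^2\le1$, by (1). We split the sum $(Q/\sqrt q)X_{J,\mathcal M}(v)$ at the threshold $\tau_0=(q\Gamma)^{-1/2}$.

*Entries with $|c_j|>\tau_0$.* Their moduli add up to at most $1/\tau_0$. Their contribution is bounded by
$$\sum_r\sum_{j\notin J,\ |c_j|>\tau_0}|c_j|\,\mathbf 1\{h_{q,r}(j)\in h_{q,r}(J)\}.$$
This sum has mean at most $Q/(q\Gamma\tau_0)=Q\tau_0$. By the first bound in (13), its deviation from the mean has $L^{2P}$ norm $\lesssim(PQ/q)^{1/2}\le Q\tau_0$.

*Entries with $|c_j|\le\tau_0$.* Choose a sign for each of the at most $Q$ absolute values. The contribution is then the maximum of at most $2^Q$ sums over $(r,j)$. Each sum has centered terms bounded by $\tau_0$, with total variance at most $Q/(q\Gamma)=Q\tau_0^2$. By the second bound in (13), its $L^Q$ norm is $O(Q\tau_0)$. Taking the maximum costs a factor $2$, and $2P\le Q$.

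Hence $\|X_{J,\mathcal M}(v)\|_{L^{2P}}\lesssim\Gamma^{-1/2}$. Summing over the masks and maximizing over at most $e^P$ sets gives
$$\|X_\ell(v)\|_{L^{2P}}\lesssim b\,\Gamma^{-1/2}.$$
By (12), the quantity to be estimated is $\lesssim\Gamma^{-1/2}+\delta^{-2}b^3/\Gamma$. This is at most $\delta_1$ for large $C_2$. □

*Proof of Theorem 4.1.* Fix an interval $I$ and a deterministic $g\in L^2(I;U)$. Lemma 4.3 and the inequalities of Minkowski and Markov give
$$\mathbb P\big\{|||g|||_I^2>(1+3\delta_1)\|g\|_I^2\big\}\le e^{-P}. \tag{15}$$
Likewise, a fixed unit vector $v\in U^N$ satisfies
$$1-3\delta_1\le|Sv|^2\le|||v|||^2\le1+3\delta_1 \tag{16}$$
with probability at least $1-2e^{-P}$.

For each support of size $\min(3k,N)$, take a $\delta_1$-net of the unit sphere of the corresponding subspace of $U^N$. Do the same in $X_{3k}(I)$ for each step $I$. The total number of points is at most $2nN^{3k}(3/\delta_1)^{3k(p+1)}$.

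Apply (16) on the nets of the first kind, and (15) to $g=Ev$ for $v$ in the nets of the second kind. Apply (15) also to $u-z$ and $E(u-z)$ on $(0,T)$, where $z$ attains $\sigma_s(u)$. None of these functions depends on the tests. If $C_1$ is large, all these estimates and the conclusion of Lemma 4.2 hold together with probability at least $1-\varepsilon$.

A seminorm bounded by $A$ on a $\delta_1$-net of a sphere is bounded by $A/(1-\delta_1)$ on the sphere. In view of (4), a small enough $\delta_1=\delta_1(\delta)$ gives Hypothesis 2 and the upper bound in Hypothesis 1. For unit $v\in U^N_{3k}$ we then have
$$|Sv|\ge\sqrt{1-3\delta_1}-\sqrt2\,\delta_1\ge\sqrt{1-\delta}.$$
The inequality $|Sv|\le|||v|||$ follows from (12). Finally, $\mathcal R_{(0,T)}\lesssim\sigma_s(u)$, so Theorem 3.4 yields (11).

It remains to count the cost. The random variables can be read from the values of one random polynomial of degree less than $4Q$, over a binary field of size polynomial in $Nm$. Its coefficients form the seed. Multipoint evaluation, in batches, produces any $m$ values in $m\,\mathrm{polylog}(Nm)$ operations. An inner iteration uses $O(mk)$ entries in (6) and at most $m+k$ columns of $\mathbf G$. Columns are processed one at a time, and the average in the update is accumulated as the iteration proceeds. This gives the stated work and storage. □

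**Remark 4.4.** For an orthonormal trial basis we can take $\chi_j=\psi_j$. Then $(\psi_j,\varphi_i)$ is read from the seed, and $a(t;\psi_j,\varphi_i)$ is a signed sum of entries from one column of the Galerkin matrix. The unit-cost convention is thus accurate up to logarithms when these columns have polylogarithmically many known nonzero entries. For general coefficients and loads it is an assumption about access to the data. The size of the state passed between steps does not depend on it.

### 4.2. Fourier tests

We now drop Hypothesis 4 and take $(v,\varphi)=\int_{\mathcal D}\nabla v\cdot\nabla\varphi$. Let $\{\mathcal S_q\}_{q\ge1}$ be a $U$-orthonormal basis of Dirichlet eigenfunctions. Suppose that $a$ does not depend on time, and choose $\nu_q>0$ and $M$ with
$$\nu_q\ge\max_j\big(|(\psi_j,\mathcal S_q)|^2+\mu^{-2}|a(\psi_j,\mathcal S_q)|^2\big),\qquad3k\sum_{q>M}\max_j|(\psi_j,\mathcal S_q)|^2\le\frac{c_\psi\delta}2.$$
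These correspond to the coherence and truncation conditions of [4].

Put $\bar\nu=\max(1,\sum_{q\le M}\nu_q)$. Draw $q_1,\dots,q_m$ independently from $[M]$, with probabilities $\pi_q$ proportional to $\nu_q$. Set $\varphi_i=(m\pi_{q_i})^{-1/2}\mathcal S_{q_i}$, $S=\Phi$ and $\mathcal L\equiv[N]$.

**Proposition 4.5.** *In this setting, suppose that*
$$m\ge Cs\bar\nu\big(\log N\log^2(2s\bar\nu)+\log(2/\varepsilon)\big).$$
*Then, for each fixed $(\mathcal F,u_0)$, with probability at least $1-2\varepsilon$, estimate (11) holds with $\sigma_s(u)$ replaced by $\varepsilon^{-1/2}\sigma_s(u)$.*

*Proof.* We use [2, Theorem 1.1], which states the following. Let $Z_i$ be independent copies of a vector $Z\in\mathbb C^N$ with entries bounded by $K_0$. Let $\mathcal B$ be a subset of the $\ell^1$ ball of radius $\sqrt{s'}$, and let $\delta'$ be below an absolute constant. If
$$m\ge c_0K_0^2\delta'^{-2}s'\log(eN)\log^2(s'K_0^2/\delta'),$$
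then, with probability at least $1-2\exp(-\delta'^2m/(s'K_0^2))$,
$$\sup_{x\in\mathcal B}\Big|\frac1m\sum_i|\langle x,Z_i\rangle|^2-\mathbb E|\langle x,Z\rangle|^2\Big|\le c_1\delta'\Big(1+\sup_{x\in\mathcal B}\mathbb E|\langle x,Z\rangle|^2\Big).$$
The constants $c_0,c_1$ are absolute.

Take $\mathcal B=\{x\in U^N_{3k}:\|x\|=1\}$, $s'=3k/c_\psi$, $K_0^2=2\bar\nu$ and $4c_1\delta'\le\delta^2$. Apply the result to the vectors with entries $\pi_q^{-1/2}(\psi_j,\mathcal S_q)$ and $\pi_q^{-1/2}(E\psi_j,\mathcal S_q)$.

In the first case, the expectations lie in $[1-\delta/2,1]$ by the truncation condition. In the second, they are at most $\rho^2$. So Hypotheses 1 and 2 hold for the gauge $|||v|||=|Sv|$ with probability at least $1-\varepsilon$, and Hypothesis 3 is trivial.

Since $\mathbb E|Sv|^2\le\|v\|^2$, we have $\mathbb E\mathcal R_{(0,T)}^2\le3\sigma_s(u)^2$. Markov's inequality and Theorem 3.4 finish the proof. □

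With this locator the work is proportional to $N$. The storage is still $O(m)$, since the $k$ largest coefficients can be selected in one sweep.

**Example 4.6 (Hats and sines).** Let $\mathcal D=(0,1)$, let the $\psi_j$ be the $U$-orthonormal hierarchical hats of [4], and let $\mathcal S_q=\sqrt2\sin(q\pi x)/(q\pi)$. Suppose that $\mathsf D$ has bounded variation and that $\mathsf b,\mathsf c$ are bounded. Constants may depend on these bounds.

For a hat of level $\ell$, the diffusion term of $a(\psi_j,\mathcal S_q)$ is $O(2^{-\ell/2})$. Integration by parts shows that it is also $O(2^{\ell/2}/q)$. The same two bounds hold for $(\psi_j,\mathcal S_q)$, and the lower order terms are $O(1/q)$.

Hence $\nu_q=C/q$ and $M=\lceil CsN\rceil$ are admissible, as in [4, Proposition 4.1]. For fixed $\varepsilon$, Proposition 4.5 requires $m=O(s\log^4N)$.

## 5. Comparison with deterministic schemes

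In this section $a$ is independent of time, $u_0=0$, and the grid is uniform with step $\tau=T/n$. We assume only (1) and (3).

A *deterministic marching scheme with $B$ bits* has a state in $\{0,1\}^B$, with a fixed initial value. On each step $I$, it computes $\widehat u|_I\in L^2(I;U)$ and its next state from the current state and $\mathcal F|_I$. These maps are arbitrary and may depend on the step and on the operator. Work and temporary storage within a step are unlimited, and the output need not be sparse.

The model covers every deterministic one-pass adaptive finite element or wavelet scheme on this grid whose state has finitely many bits. We ask only for the weak estimate
$$\|u-\widehat u\|_{(0,T)}\le C_0\,\sigma_s(u)+\tfrac12\|u\|_{(0,T)}+\sqrt\tau\qquad\text{whenever }\ \sup_t\|u(t)\|\le1, \tag{17}$$
with $C_0\ge1$.

The key fact is that a sum of many large sets contains two points whose difference is almost a multiple of a coordinate vector $\mathbf e_j$.

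**Lemma 5.1.** *Let $0<c<1$ and $J=\lceil128N^4c^{-4}\rceil$. Let $A_1,\dots,A_J$ be subsets of the ball $\{|\mathbf v|\le2\sqrt N\}\subset\mathbb R^N$, each of outer standard Gaussian measure greater than $N^{-c^2N/8}$. Then there are $\mathbf a_i,\mathbf a_i'\in A_i$, $j\in[N]$ and $h\ge1$ with*
$$\Big|\sum_{i=1}^J(\mathbf a_i-\mathbf a_i')-h\mathbf e_j\Big|\le2ch.$$

*Proof.* Let $r=c/(2N^{3/2})$ and $K_i=\operatorname{conv}(A_i-A_i)$, a symmetric convex set. Call $j$ *good* for $i$ if $\operatorname{dist}(r\mathbf e_j,K_i)<cr$. We claim that more than $N/2$ indices are good for each $i$.

Suppose instead that $q\ge N/2$ indices are not good. For each of them, separation gives a unit vector $\mathbf n_j$ with
$$r\,\mathbf n_j\cdot\mathbf e_j\ge cr+\sup_{\mathbf v\in K_i}\mathbf n_j\cdot\mathbf v.$$
Hence $\mathbf n_j\cdot\mathbf e_j\ge c$, and $|\mathbf n_j\cdot\mathbf v|\le r$ on $K_i$.

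Let $\mathbf M$ be the $q\times N$ matrix with rows $\mathbf n_j$. The squares of its singular values add up to $q$. The singular values themselves add up to at least $cq$, because $\mathbf M$ has a square submatrix of trace at least $cq$. Those below $c/2$ contribute at most $cq/2$. By the Cauchy–Schwarz inequality, at least $c^2q/4\ge c^2N/8$ singular values are therefore at least $c/2$.

Let $V$ be spanned by the corresponding right singular vectors. The projection onto $V$ of any $\mathbf v\in K_i$ has length at most
$$\frac2c|\mathbf M\mathbf v|\le\frac{2r\sqrt N}c=\frac1N.$$
So the projection of $A_i$ lies in a cube of side $1/N$ in $V$. The outer Gaussian measure of $A_i$ is then at most $N^{-\dim V}\le N^{-c^2N/8}$. This contradiction proves the claim.

By double counting, some $j$ is good for $J'\ge J/2$ values of $i$. For these values, choose $\mathbf v_i\in K_i$ with $|\mathbf v_i-r\mathbf e_j|<cr$. As in Maurey's empirical method, take independent, finitely valued random vectors $Z_i\in A_i-A_i$ with means $\mathbf v_i$. Then
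$$\mathbb E\Big|\sum_i(Z_i-\mathbf v_i)\Big|^2\le16NJ'\le(crJ')^2.$$
Some realization satisfies this bound. For the other values of $i$, take $\mathbf a_i=\mathbf a_i'$. The lemma follows with $h=rJ'\ge1$. □

Let $\mathcal A$ be the operator associated with $a$. The semigroup $e^{-t\mathcal A}$ is strongly continuous on $U^*$, and hence on the domain $U$ of its generator. Put $c=\sqrt{c_\psi}/(25C_0)$. As $U^N$ is finite dimensional, there is $t_*\in(0,T]$ with
$$\|e^{-t\mathcal A}v-v\|\le c\|v\|\qquad\forall v\in U^N,\quad0\le t\le t_*. \tag{18}$$

**Theorem 5.2 (Deterministic lower bound).** *There is an absolute constant $C_3$ with the following property. If $n\ge C_3N^{13}c^{-14}\,T/t_*$, every deterministic marching scheme that satisfies (17) for some $s\ge1$ has*
$$B\ge\frac{c_\psi}{5000\,C_0^2}\,N\log_2N-1.$$

*Proof.* Suppose not, so that $2^{-B-1}>N^{-c^2N/8}$. Take $J$ from Lemma 5.1 and put
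$$\kappa_0=\frac1{8J\sqrt N},\qquad n_1=\Big\lceil\frac{J+1}{c^2\kappa_0^2}\Big\rceil.$$
We have $J+1+n_1\le C_3N^{13}c^{-14}$, so the last $J+1+n_1$ steps occupy a time at most $t_*$. Let $\bar t$ be their starting time, and let the load vanish before $\bar t$.

To *feed* a vector $\mathbf a\in\mathbb R^N\cong U^N$ on a step means to use there the load
$$\mathcal F(t;\varphi)=\kappa_0\tau^{-1}\big(e^{-(t-\bar t)\mathcal A}\mathbf a,\varphi\big)_H.$$
The solution is then $u(t)=\kappa_0e^{-(t-\bar t)\mathcal A}\mathbf v(t)$, where $\mathbf v$ interpolates linearly the partial sums of the vectors fed.

The ball of radius $2\sqrt N$ has Gaussian measure at least $3/4$. Starting from the state at time $\bar t$, partition this ball according to the state reached after feeding a vector. Some class $A_1$ has outer measure at least $2^{-B-1}$. Repeat from the state belonging to $A_1$, and continue to obtain $A_1,\dots,A_J$. All sequences in $A_1\times\dots\times A_J$ lead to the same state.

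Take $\mathbf a_i,\mathbf a_i',j,h$ from Lemma 5.1, and consider two runs with solutions $u$ and $u'$. The first feeds $\mathbf a_1,\dots,\mathbf a_J$, and the second feeds $\mathbf a_1',\dots,\mathbf a_J'$. Both then feed $-\sum_i\mathbf a_i'$. Both have zero load on the union $I_*$ of the last $n_1$ steps. The scheme produces the same output on $I_*$ in the two runs.

In both runs $|\mathbf v(t)|\le4J\sqrt N$, so the solutions have norm at most $1$ at all times. On $I_*$ we have $u'=0$, while Lemma 5.1 and (18) give
$$\|u(t)-\kappa_0h\psi_j\|\le\kappa_0h\big(c(1+2c)+2c\big)\le4c\kappa_0h.$$

Let $Y=\kappa_0h\sqrt{n_1\tau}$. By the choice of $n_1$, we have $\sqrt{(J+1)\tau}\le cY$. This bounds $\sqrt\tau$ and the $L^2$ norms of both solutions outside $I_*$. Therefore
$$\sigma_s(u)\le5cY,\qquad\sigma_s(u')\le\|u'\|_{(0,T)}\le cY,\qquad\|u\|_{I_*}\ge(\sqrt{c_\psi}-4c)Y.$$
Apply (17) to both runs and use the common output on $I_*$:
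$$\|u\|_{I_*}\le6C_0cY+\tfrac12\big(\|u\|_{I_*}+2cY\big)+2cY.$$
Thus $\|u\|_{I_*}\le18C_0cY$, and so $\sqrt{c_\psi}\le22C_0c$. This contradicts the definition of $c$. □

**Corollary 5.3 (Separation).** *Consider the heat equation on $\mathcal D=(0,1)$, with $T=1$, $p=0$ and $N=2^L-1$ hierarchical hats. There are absolute constants $C_0,C_4$ such that the following hold for $n=\lceil C_4N^{17}\rceil$ and all large $N$.*

1. *Algorithm 2.1 with random sine tests passes $O(s\log^5N)$ bits between steps. It satisfies (17) with probability at least $9/10$ for each admissible load.*
2. *Every deterministic marching scheme that satisfies (17) passes $\Omega(N\log N)$ bits. For fixed $s$, this order is attained.*

*Proof.* For part 1, use Proposition 4.5 and Example 4.6 with $\varepsilon=1/20$. Take $\zeta$ a small constant and $\eta$ a small multiple of $n^{-3/2}m^{-1/2}$. Then (17) holds with an absolute $C_0$.

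Here $\mu=1$ and $E=0$, so the auxiliary functions in Theorem 3.4 all equal $u$. The stored values are thus bounded by $\|\varphi_i\|+n\eta\le N^{O(1)}$. Each of them, and each index $q_i$, takes $O(\log N)$ bits.

For part 2, Example 4.6 gives $\sum_{q>M}(v,\mathcal S_q)^2\le CN^2M^{-1}\|v\|^2$ for $v\in U^N$ and any $M$. Hence
$$\|e^{t\Delta}v-v\|^2\le\big((\pi^2M^2t)^2+CN^2/M\big)\|v\|^2.$$
With $M$ of order $N^2/c^2$, condition (18) holds for $t_*$ of order $c^5N^{-4}$. Theorem 5.2 applies.

For sharpness, use all sines with $q\le CsN$ as tests, with $S=\Phi$, gauge $|Sv|$ and $\mathcal L\equiv[N]$. The truncation condition and Bessel's inequality give Hypotheses 1–3 and $\mathcal R_{(0,T)}\lesssim\sigma_s(u)$. With $C_0$ chosen large enough, Theorem 3.4 yields (17) using $O(sN\log N)$ bits. □

## 6. Conclusions

A fixed family of random tests can serve as the entire state of a parabolic solver. For linear coercive problems and trial bases with orthogonal levels, $s\,\mathrm{polylog}(Nn)$ stored numbers give a near-best $s$-term approximation with high probability, for arbitrary step sizes and changes of support. On fine time grids, a deterministic one-pass scheme with the same type of guarantee needs $\Omega(N\log N)$ bits, the cost of storing all $N$ coefficients to polynomial accuracy.

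The lower bound concerns an estimate valid for all loads, and its proof uses loads that vary rapidly in time. It does not exclude efficient deterministic schemes on particular smoothness classes. Our upper bounds have large powers of $\log N$ and constants that grow with $\beta/\alpha$, and we have not tested the scheme numerically. Reducing the work per step from $s^2$ to $s$, and treating advection-dominated problems uniformly, remain open.
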